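\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\bO}{\mathcal{O}}

\title{An Optimal Safeguard For Anderson Accelerated\\ Perturbed Newton Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anderson accelerated perturbed Newton methods (pNMs) with $\gamma$-safeguarding are known to converge linearly to a 2-regular root when the Jacobian there has a one-dimensional null space. We allow null spaces of every dimension and obtain superlinear convergence. A parameter-free safeguard for depth-one Anderson acceleration gives R-order exactly $\sqrt2$ per pNM step, under the same bounds on the perturbations. It also works at roots of higher, unknown order. This rate is optimal: no deterministic method that sees only the perturbed linear systems can save more than three iterations in the worst case. We further show that the original safeguard converges in any null space dimension, and we find its exact linear rate. Finally, an extrapolation of depth $p-1$ converges superlinearly at a class of $p$-regular roots whose equations vanish to several different orders. The results apply to Newton, inexact Newton, and Levenberg-Marquardt.
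\end{abstract}

\section{Introduction}

Newton's method and its relatives slow down when a root $x^*$ of $f:\R^n\to\R^n$ is {\it singular}, that is, when $f'(x^*)$ has a nontrivial null space $N$. This happens at bifurcation points and at every nonisolated root. Izmailov, Kurennoy, and Solodov \cite{IKS} studied Levenberg-Marquardt (LM) and several other solvers together as {\it perturbed Newton methods} (pNMs). If $f$ is 2-regular along one direction in $N$, these methods converge with asymptotic rate $1/2$ from a starlike domain, as Newton's method does \cite{Gr80}. Dallas \cite[Theorem 4.1]{Da25}, building on \cite{DP,DPR}, proved local convergence of pNMs combined with Anderson acceleration (AA) \cite{An} and $\gamma$-safeguarding. That theorem requires $\dim N=1$ and gives a linear rate. The case $\dim N>1$ is left open in \cite{DPR}.

For the unperturbed Newton method, superlinear acceleration is classical under stronger hypotheses, typically $\dim N=1$ and a singularity of known order. Griewank \cite{Gr80} and Decker, Keller, and Kelley \cite{DKK} overrelax every third step. Kelley and Suresh \cite{KS} overrelax every second step by a factor approaching $2$, and Kelley \cite{Ke86} comes close to order $(1+\sqrt5)/2$ with two function values per Jacobian. Under 2-regularity in a direction, the accelerations of Newton and pNM steps known to us have linear rates \cite{OW,FIS,IU}. Other fast methods use different information. Deflation \cite{LVZ} and $p$-factor methods \cite{BPT} need higher derivatives, and the recent superlinear endgame of \cite{KKZ} follows an analytic homotopy path at roots of corank one.

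Our main result is Theorem \ref{thm:main}. We keep the depth-one update of \cite{Da25} and its conditions on the perturbations, and change only the rule that scales the Anderson coefficient. For a null space of any dimension we obtain
\[
\|x_k-x^*\|\le\|x_0-x^*\|^{2^{(k-2)/2}}
\]
after $k$ pNM steps. Theorem \ref{thm:lower} shows that no method based on the same data can guarantee more, apart from a shift of $k$ by three. Two further results remove hypotheses from \cite[Theorem 4.1]{Da25}. Theorem \ref{thm:linear} proves it for the unmodified algorithm with any $\dim N$, together with the exact rate. Theorem \ref{thm:mixed} gives superlinear convergence at roots that are not 2-regular and whose equations vanish to different orders.

Several ingredients are borrowed. Alternating a plain step with an extrapolation that stops just short of the root is the idea of Kelley and Suresh \cite{KS}; see also \cite{OW}. Pollock \cite{Po} observed that Newton-Anderson reveals the multiplicity of a scalar root. Richardson extrapolation of Newton iterates is studied in \cite{Gr80}, and our lower bound uses a resisting oracle in the sense of \cite{NY}. The proofs below do not depend on results from these works.

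Section \ref{sec:pnm} states the assumptions and derives the error expansion, and Section \ref{sec:aa} defines the safeguards. The four theorems are proved in Section \ref{sec:cvg}. Section \ref{sec:ex} gives examples.

Throughout, $\|\cdot\|$ is the Euclidean norm, $A=f'(x^*)$, $N=\ker A$, and $R=\operatorname{range}A$. The orthogonal projections onto $N$ and $R$ are $P_N$ and $P_R$. We write $e=x-x^*$ and
\[
e_k=x_k-x^*,\qquad h_k=\|e_k\|,\qquad u_k=e_k/h_k,\qquad \sigma_k=\|P_Ru_k\|+h_k .
\]
Constants $C$, and those implied by $\bO(\cdot)$, do not depend on $k$, $x_0$, or the particular admissible perturbations. We write $a\asymp b$ if $a=\bO(b)$ and $b=\bO(a)$. The inequality $\big\|y/\|y\|-z/\|z\|\big\|\le2\|y-z\|/\|y\|$ is used without comment.

\section{Perturbed Newton Methods}\label{sec:pnm}

The pNM step at $x_k$ is the solution $w_{k+1}$ of
\begin{equation}\label{eq:pnm}
\big(f'(x_k)+\Omega_k\big)w_{k+1}=-f(x_k)+\omega_k ,
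\end{equation}
and we call $x_{k+1}=x_k+w_{k+1}$ a {\it plain step}. Multiplying $f$, $\Omega_k$, and $\omega_k$ on the left by a fixed orthogonal matrix does not change $w_{k+1}$. We may therefore assume $R=N^\perp$. Given a unit vector $v^*$, define the starlike domains
\[
W(\varepsilon,\delta)=\big\{x:\ 0<\|e\|<\varepsilon,\ \big\|e/\|e\|-v^*\big\|<\delta\big\}.
\]

\begin{assumption}\label{as:main}
There are an integer $d\ge1$, a unit vector $v^*\in N$, a constant $L$, and a domain $W_0=W(\varepsilon_0,\delta_0)$ with the following properties.
\begin{enumerate}
\item $f$ is $C^1$ near $x^*$, $f(x^*)=0$, and $f'(x)=A+\bO(\|e\|)$.
\item On $W_0$, $P_Nf'(x)=H(e)+\bO(\|e\|^{d+1})$, where the matrix function $H=P_NH$ is positively homogeneous of degree $d$ and continuous at $v^*$.
\item $H(v^*)$ is invertible as a map from $N$ to $N$.
\item Whenever $x_k\in W_0$,
\[
\|\Omega_k\|\le Lh_k,\qquad \|\omega_k\|\le Lh_k^2,\qquad \|P_N\Omega_k\|\le Lh_k^{d}\sigma_k,\qquad \|P_N\omega_k\|\le Lh_k^{d+1}\sigma_k .
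\]
\end{enumerate}
\end{assumption}

Assumption 4.1 of \cite{Da25} implies Assumption \ref{as:main} with $d=1$ and $H(e)=P_Nf''(x^*)(e,\cdot)$. Item 3 is then 2-regularity along $v^*$, and item 4 restates the perturbation bounds used there. We place no condition on $\dim N$, and $x^*$ need not be isolated. A second derivative is not needed either: if $f'$ is strongly semismooth, as in \cite{OW}, then items 1 and 2 hold with $d=1$ and $H(e)$ equal to $P_N$ times the directional derivative of $f'$. Values $d\ge2$ describe singularities of higher order.

For $d=1$ and smooth $f$, the next lemma is essentially \cite[Lemma 1]{IKS}.

\begin{lemma}\label{lem:exp}
Let Assumption \ref{as:main} hold and put $q=d/(d+1)$. There is a domain $\hat W=W(\hat\varepsilon,\hat\delta)\subset W_0$ such that, if $x_k\in\hat W$, then \eqref{eq:pnm} has a unique solution, $\|f'(x_k)^{-1}\|=\bO(h_k^{-d})$, and
\begin{equation}\label{eq:exp}
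e_k+w_{k+1}=qe_k+\bO(h_k\sigma_k),\qquad P_R(e_k+w_{k+1})=\bO(h_k^2).
\end{equation}
\end{lemma}

\begin{proof}
Drop the indices, and set $M=f'(x)+\Omega$ and $S=P_R+h^{-d}P_N$. Then $SM=A+H(u)+\bO(\sigma)$. The matrix $A+H(v^*)$ is invertible. Indeed, if it annihilates $z$, then $Az\in R$ and $H(v^*)z\in N$ both vanish, so $z\in N$ and $z=0$ by item 3. On $W(\varepsilon,\delta)$ we have $\sigma\le\delta+\varepsilon$. Hence $\|(SM)^{-1}\|\le C$ on a small enough domain $\hat W$. Taking $\Omega=0$ gives the bound on $f'(x)^{-1}$.

Integrating $f'$ along the segment from $x^*$ to $x$ gives
\[
P_Rf(x)=Ae+\bO(h^2),\qquad P_Nf(x)=\tfrac1{d+1}H(e)e+\bO(h^{d+2}).
\]
Now consider
\[
M\big(w+\tfrac1{d+1}e\big)=\tfrac1{d+1}Me-f(x)+\omega .
\]
The $R$-component of the right side is $-qAe+\bO(h^2)=\bO(h\sigma)$. In its $N$-component the terms containing $H(e)e$ cancel, and what remains is $\bO(h^{d+1}\sigma)$. Multiplying by $S$ yields $w+e/(d+1)=\bO(h\sigma)$, which is the first estimate. In particular $w=\bO(h)$, so the $R$-component of \eqref{eq:pnm} reads $A(e+w)=\bO(h^2)$. Since $A$ is injective on $R$, the second estimate follows.
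\end{proof}

\section{Anderson Acceleration and Safeguarding}\label{sec:aa}

\subsection{Anderson Acceleration}

Safeguarded AA of depth one starts with a plain step. For $k\ge1$ it computes
\begin{align}
\gamma_{k+1}&=\frac{(w_{k+1}-w_k)^Tw_{k+1}}{\|w_{k+1}-w_k\|^2},\label{eq:gamma}\\
x_{k+1}&=x_k+w_{k+1}-\lambda_{k+1}\gamma_{k+1}(x_k-x_{k-1}+w_{k+1}-w_k),\label{eq:aa}
\end{align}
where $\lambda_{k+1}$ is supplied by the safeguard, and $\gamma_{k+1}=0$ if $w_{k+1}=w_k$. The optimization gain of this step is
\[
\theta_{k+1}=\|w_{k+1}-\lambda_{k+1}\gamma_{k+1}(w_{k+1}-w_k)\|/\|w_{k+1}\| .
\]
As in \cite[Theorem 3.1]{DPR}, the gain includes the factor $\lambda_{k+1}$. For $\rho$ in a compact subset of $(0,1)$ and small $\epsilon$, formula \eqref{eq:gamma} shows that
\begin{equation}\label{eq:ratio}
w_{k+1}=\rho w_k+\bO(\epsilon\|w_k\|)\quad\Longrightarrow\quad\gamma_{k+1}=-\frac{\rho}{1-\rho}+\bO(\epsilon).
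\end{equation}

A plain step has two useful effects. It makes the range error quadratically small, and it lets $\gamma_{k+1}$ measure the order of the root.

\begin{lemma}\label{lem:plain}
Let Assumption \ref{as:main} hold. Suppose that $x_{k-1}\in\hat W$, that $\sigma_{k-1}$ is sufficiently small, and that $x_k=x_{k-1}+w_k$. Then
\[
h_k=\big(q+\bO(\sigma_{k-1})\big)h_{k-1},\qquad \|u_k-u_{k-1}\|=\bO(\sigma_{k-1}),\qquad \sigma_k=\bO(h_k).
\]
If also $x_k\in\hat W$, then $\gamma_{k+1}=-d+\bO(\sigma_{k-1})$.
\end{lemma}

\begin{proof}
The first two claims follow from $e_k=h_{k-1}(qu_{k-1}+\bO(\sigma_{k-1}))$. The third follows from $P_Re_k=\bO(h_{k-1}^2)$ and $h_k\asymp h_{k-1}$. Since $h_k\le h_{k-1}\le\sigma_{k-1}$, applying \eqref{eq:exp} at $x_{k-1}$ and at $x_k$ gives $w_{k+1}=qw_k+\bO(\sigma_{k-1}\|w_k\|)$. Now use \eqref{eq:ratio} and $q/(1-q)=d$.
\end{proof}

\subsection{Adaptive $\gamma$-Safeguarding}

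The safeguard of \cite{DPR,Da25} is the following. It has one parameter $r\in(0,1)$.

\begin{algorithm}[H]
\caption{Adaptive $\gamma$-safeguarding \cite{DPR,Da25}}\label{alg:old}
\begin{algorithmic}[1]
\State $\eta\gets\|w_{k+1}\|/\|w_k\|$, \ $\beta\gets\min\{\eta,r\}\,\eta$, \ $\gamma\gets\gamma_{k+1}$
\If{$\gamma=0$ or $\gamma\ge1$} $\lambda_{k+1}\gets0$
\ElsIf{$|\gamma|/|1-\gamma|>\beta$} $\lambda_{k+1}\gets\beta/\big(\gamma(\beta+\operatorname{sign}\gamma)\big)$
\Else{} $\lambda_{k+1}\gets1$
\EndIf
\end{algorithmic}
\end{algorithm}

\subsection{Rounded $\gamma$-Safeguarding}

By Lemma \ref{lem:plain}, the coefficient computed after a plain step is close to the integer $-d$. Rounding removes its error completely. A step taken with coefficient exactly $-d$ would land so near $x^*$ that the direction of the new error could not be controlled, so we stop slightly short.

\begin{algorithm}[H]
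\caption{Rounded $\gamma$-safeguarding}\label{alg:new}
\begin{algorithmic}[1]
\State $d_k\gets$ an integer nearest to $-\gamma_{k+1}$
\If{$k$ is even, or $d_k\le0$, or $\|w_{k+1}\|\ge1$} $\lambda_{k+1}\gets0$
\Else
\State $\tau_k\gets\|w_{k+1}\|\log(1/\|w_{k+1}\|)$
\State $\lambda_{k+1}\gets-d_k(1-\tau_k)/\gamma_{k+1}$
\EndIf
\end{algorithmic}
\end{algorithm}

The rule has no parameters and needs no further evaluations or linear solves. Unlike Algorithm \ref{alg:old}, it may return $\lambda_{k+1}>1$. For odd $k$ we have $x_k-x_{k-1}=w_k$, so when lines 4 and 5 are executed, \eqref{eq:aa} becomes
\begin{equation}\label{eq:over}
x_{k+1}=x_k+(1+d_k-d_k\tau_k)w_{k+1}.
\end{equation}
This is an overrelaxed step of the kind used in \cite{KS}.

The safeguard does not interfere with a pNM that is already fast. If $\|w_{k+1}\|<\|w_k\|/3$, then $|\gamma_{k+1}|\le\|w_{k+1}\|/\|w_{k+1}-w_k\|<1/2$, and so $\lambda_{k+1}=0$. Thus, near a nonsingular root at which the pNM converges quadratically, the accelerated iterates are exactly the pNM iterates.

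\section{Convergence Analysis}\label{sec:cvg}

When $\dim N>1$, it is not enough to keep the iterates near $N$, because $H(v)$ may be singular for other directions $v\in N$. Each convergence proof below therefore bounds the total variation $\sum_k\|u_{k+1}-u_k\|$ of the error direction.

\subsection{Linear Convergence}

We begin with the algorithm of \cite{Da25}, unchanged.

\begin{theorem}\label{thm:linear}
Let Assumption \ref{as:main} hold with $d=1$, and fix $r\in(0,1)$ and $\kappa\in(1/2,1)$. There are $\varepsilon,\delta>0$ such that, for every $x_0\in W(\varepsilon,\delta)$, the iterates \eqref{eq:aa} with Algorithm \ref{alg:old} remain in $\hat W$, converge to $x^*$, and satisfy
\[
\|P_Re_{k+1}\|\le C\|e_{k+1}\|^2,\qquad \|P_Ne_{k+1}\|\le\kappa\theta_{k+1}\|P_Ne_k\|\qquad(k\ge1).
\]
Moreover, with $\bar r=\min\{r,(\sqrt3-1)/2\}$,
\[
\lim_{k\to\infty}\frac{\|e_{k+1}\|}{\|e_k\|}=\rho^*:=\frac{1-\bar r}{1+\sqrt{\bar r^2+(1-\bar r)^2}} .
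\]
\end{theorem}

\begin{proof}
Put $\rho_k=h_k/h_{k-1}$, $s_k=\min\{\rho_k,r\}$, $\Delta_k=\|u_k-u_{k-1}\|$, and $\xi_k=\sigma_k+\sigma_{k-1}$. Our induction hypothesis is that $x_{k-1},x_k\in\hat W$, that $\rho_k\in I:=[0.3,0.55]$, and that $\Delta_k+\xi_k$ is below a small fixed threshold.

{\it One step.} By \eqref{eq:exp}, both $-w_{j+1}$ and $e_j+w_{j+1}$ equal $\frac12h_j(u_j+\bO(\sigma_j))$ for $j=k-1,k$. Hence $\beta=s_k\rho_k+\bO(\xi_k)$. By \eqref{eq:ratio}, $\gamma_{k+1}<0$ and
\[
|\gamma_{k+1}|/|1-\gamma_{k+1}|=\rho_k+\bO(\Delta_k+\xi_k)>\beta .
\]
Algorithm \ref{alg:old} therefore gives $\lambda_{k+1}\gamma_{k+1}=-\beta/(1-\beta)$, and
\begin{equation}\label{eq:lin}
e_{k+1}=\frac{(e_k+w_{k+1})-\beta(e_{k-1}+w_k)}{1-\beta}=h_k\,\psi(\rho_k)\big(z_k+\bO(\xi_k)\big),
\end{equation}
where
\[
z_k=u_k+\frac{s_k}{1-s_k}(u_k-u_{k-1}),\qquad \psi(\rho)=\frac{1-s}{2(1-s\rho)}\quad\text{with } s=\min\{\rho,r\}.
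\]
Since $\|z_k\|\ge z_k^Tu_k\ge1$, the vector $z_k/\|z_k\|$ is the projection of $z_k$ onto the closed unit ball. This projection is nonexpansive and fixes $u_k$. Consequently
\begin{equation}\label{eq:linrec}
\Delta_{k+1}\le\frac{s_k}{1-s_k}\Delta_k+C\xi_k,\qquad \rho_{k+1}=\psi(\rho_k)+\bO(\Delta_k+\xi_k).
\end{equation}

The quotient defining $\psi$ decreases in $s$, so
\[
\psi(\rho)=\max\Big\{\frac1{2(1+\rho)},\ \frac{1-r}{2(1-r\rho)}\Big\}.
\]
From this formula, $\psi(I)\subset[0.32,0.5]$, and $\psi$ has Lipschitz constant at most $1/(8\cdot0.45^2)<1$ on $I$. If $r>0.45$, then also $\psi<0.39$ on $I$. Thus $\rho_{k+1}\in I$ and, for every $r$, $s_{k+1}\le0.45$. Applying $P_R$ to the middle expression in \eqref{eq:lin} gives $P_Re_{k+1}=\bO(h_{k-1}^2)=\bO(h_{k+1}^2)$. This is the first claimed bound, and it shows that $\sigma_{k+1}=\bO(h_{k+1})$.

{\it Induction.} Lemma \ref{lem:plain} gives $\rho_1=1/2+\bO(\sigma_0)$ and $\Delta_1+\xi_1=\bO(\sigma_0)$. Suppose the hypothesis holds up to index $k$. Then $h_j\le0.55^jh_0$ for $j\le k+1$, so $\sum_{j\le k+1}\xi_j=\bO(\sigma_0)$. By \eqref{eq:linrec}, $\Delta_2=\bO(\sigma_0)$ and $\Delta_{j+1}\le\frac9{11}\Delta_j+C\xi_j$ for $2\le j\le k$. Hence $\sum_{j\le k+1}\Delta_j=\bO(\sigma_0)$, with a constant independent of $k$. Since $\sigma_0\le\delta+\varepsilon$, the hypothesis holds at $k+1$ if $\varepsilon$ and $\delta$ are small.

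{\it Rates.} We now know that $\Delta_k+\xi_k\to0$. By \eqref{eq:linrec}, $\rho_k$ tends to the unique fixed point of the contraction $\psi$ in $I$. This point is $(\sqrt3-1)/2$ if $r\ge(\sqrt3-1)/2$, and otherwise it is the smaller root of $2\rho(1-r\rho)=1-r$. In both cases it equals $\rho^*$. Finally,
\[
\frac{w_{k+1}-\beta w_k}{1-\beta}=-e_{k+1}+\bO(h_k\xi_k),
\]
so $\theta_{k+1}=2\rho_{k+1}(1+\bO(\xi_k))$. As $\|P_Ne_j\|=h_j(1+\bO(\sigma_j))$, we obtain $\|P_Ne_{k+1}\|=(\frac12+\bO(\sigma_0))\theta_{k+1}\|P_Ne_k\|$.
\end{proof}

In particular, no choice of $r$ makes Algorithm \ref{alg:old} asymptotically faster than the linear rate $(\sqrt3-1)/2\approx0.366$.

\subsection{Superlinear Convergence}

We now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:main} hold, with any $d\ge1$ and any $\dim N\ge1$. There are $\varepsilon,\delta>0$ such that, for every $x_0\in W(\varepsilon,\delta)$, the iterates \eqref{eq:aa} with Algorithm \ref{alg:new} remain in $\hat W$ and satisfy
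\begin{equation}\label{eq:order}
\|e_0\|^{2^{(k+1)/2}}\le\|e_k\|\le\|e_0\|^{2^{(k-2)/2}}\qquad(k\ge0).
\end{equation}
Thus $x_k\to x^*$ with R-order exactly $\sqrt2$. Moreover, $d_k=d$ for every odd $k$, $\lambda_{k+1}\to1$ along odd $k$, and
\begin{equation}\label{eq:limit}
\lim_{j\to\infty}\frac{\|e_{2j+2}\|}{\|e_{2j}\|^2\log(1/\|e_{2j}\|)}=\frac{d^3}{(d+1)^4}.
\end{equation}
\end{theorem}

\begin{proof}
Write $\ell_k=\log(1/h_k)$.

{\it One cycle.} Let $k$ be odd. Suppose that $x_{k-1},x_k\in\hat W$ and that $\sigma_{k-1}+1/\ell_{k-1}$ is below a small fixed threshold. The step from $x_{k-1}$ is plain, so Lemma \ref{lem:plain} gives $d_k=d$ and $\sigma_k=\bO(h_k)$. By \eqref{eq:exp},
\[
w_{k+1}=-\frac{e_k}{d+1}+\bO(h_k^2),\qquad\text{and hence}\qquad\tau_k=\frac{h_k\ell_k}{d+1}\big(1+\bO(1/\ell_k)\big).
\]
Substituting into \eqref{eq:over} yields
\begin{equation}\label{eq:key}
e_{k+1}=q\tau_ke_k+\bO(h_k^2)=\frac{d}{(d+1)^2}\,h_k^2\ell_k\big(u_k+\bO(1/\ell_k)\big).
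\end{equation}
It follows that $\|u_{k+1}-u_k\|=\bO(1/\ell_k)$. Since $\|P_Ru_k\|=\bO(h_k)$, it also follows that $\sigma_{k+1}=\bO(1/\ell_k)$. We combine these facts with Lemma \ref{lem:plain} and with $\ell_k=\ell_{k-1}+\bO(1)$ to get
\begin{gather}
\|u_k-u_{k-1}\|+\|u_{k+1}-u_k\|\le C(\sigma_{k-1}+1/\ell_{k-1}),\qquad\sigma_{k+1}\le C/\ell_{k-1},\label{eq:drift}\\
h_{k+1}=\frac{d^3}{(d+1)^4}\,h_{k-1}^2\ell_{k-1}\big(1+\bO(\sigma_{k-1}+1/\ell_{k-1})\big).\label{eq:two}
\end{gather}
In particular, $h_{k+1}<h_k<h_{k-1}$ and $h_{k-1}^2\le h_{k+1}\le h_{k-1}^2\ell_{k-1}$. In terms of $t_j=\ell_{2j}$, this says that
\begin{equation}\label{eq:t}
\tfrac32t_j\le2t_j-\log t_j\le t_{j+1}\le2t_j .
\end{equation}

{\it Induction.} Suppose that the first $j$ cycles meet the conditions above. By \eqref{eq:t}, $\sum_{i\le j}1/t_i\le3/t_0$. By \eqref{eq:drift}, $\sigma_{2j}\le\sigma_0+C/t_0$. By \eqref{eq:drift} and Lemma \ref{lem:plain}, both $u_{2j}$ and $u_{2j+1}$ lie within $C'(\sigma_0+1/t_0)$ of $u_0$, where $C'$ is independent of $j$. Now
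\[
\sigma_0+1/t_0\le\delta+\varepsilon+1/\log(1/\varepsilon).
\]
If $\varepsilon$ and $\delta$ are small, then $x_{2j},x_{2j+1}\in\hat W$ and the threshold condition holds for the next cycle. The estimates therefore hold for all cycles.

{\it Rates.} We have $t_j\to\infty$ and $\sigma_{2j}\to0$, so \eqref{eq:two} gives \eqref{eq:limit}. For odd $k$, $\gamma_{k+1}\to-d$ and $\tau_k\to0$, so $\lambda_{k+1}\to1$. By \eqref{eq:t}, $t_j\le2^jt_0$ and
\[
2^{-j}t_j\ge t_0-\sum_{i\ge0}2^{-i-1}\log(2^it_0)=t_0-\log(2t_0)\ge t_0/\sqrt2
\]
when $\varepsilon$ is small. Since $t_{\lfloor k/2\rfloor}\le\ell_k\le t_{\lceil k/2\rceil}$, we conclude that $2^{(k-2)/2}t_0\le\ell_k\le2^{(k+1)/2}t_0$. This is \eqref{eq:order}.
\end{proof}

The logarithm in $\tau_k$ has two jobs. It eventually dominates the unknown constant in the remainder of \eqref{eq:key}, and it makes the changes of direction summable. It does both without lowering the R-order. The number of pNM steps needed to reach error $\epsilon$ is $2\log_2\big(\log\epsilon/\log\|e_0\|\big)+\bO(1)$, whereas Algorithm \ref{alg:old} needs a number proportional to $\log(1/\epsilon)$.

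\subsection{Optimality}

By a {\it pNM-based method} we mean any deterministic rule that selects $x_{k+1}$ from $x_0$ and the pairs
\[
\big(f'(x_j)+\Omega_j,\ f(x_j)-\omega_j\big),\qquad j\le k .
\]
This includes AA of any depth with any safeguard that uses these data. The rule may also know $N$, $d$, and even $f$ up to a translation. Fix $1\le\nu<n$ and let
\[
\Phi(z)=\big(\tfrac12z_1^2,\dots,\tfrac12z_\nu^2,z_{\nu+1},\dots,z_n\big),\qquad v^*=\nu^{-1/2}(\underbrace{1,\dots,1}_{\nu},0,\dots,0).
\]
Every translate $f(x)=\Phi(x-x^*)$ is a quadratic map with $\dim N=\nu$ that is 2-regular along $v^*$.

\begin{theorem}\label{thm:lower}
Let $L,\varepsilon,\delta>0$ and $x_0\in\R^n$. For every pNM-based method there are a root $x^*$ with $x_0\in W(\varepsilon,\delta)$, and perturbations $\Omega_k,\omega_k$ for $f=\Phi(\cdot-x^*)$, with the following properties. At every iterate, \eqref{eq:pnm} is uniquely solvable and the bounds in item 4 of Assumption \ref{as:main} hold with $d=1$. Furthermore,
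\[
\|e_k\|\ge\|e_0\|^{2^{(k+1)/2}}\qquad(k\ge0).
\]
\end{theorem}

\begin{proof}
We may assume $L\le1$. Put $c=L/22$, let $h>0$ be small, and translate coordinates so that $x_0=hv^*$. Define
\[
a_k=c^{-2}(c^2h/2)^{2^{k/2}} .
\]
Then $a_0=h/2$ and $a_{k+2}=c^2a_k^2$. For small $h$ we also have $a_{k+1}\le a_k/4$ for all $k$.

Let $z$ be the last coordinate vector, so that $z\in R$. We construct nested rectangles
\[
Q_k=\{tv^*+sz:\ t\in I_k,\ s\in J_k\}
\]
of candidate roots, where $I_k$ and $J_k$ are closed intervals of lengths $a_k$ and $a_{k+1}/c$. Start with $I_0=[0,a_0]$ and $J_0=[0,a_1/c]$. Since $a_1=o(h)$, for small $h$ every $x^*\in Q_0$ satisfies $x_0\in W(\varepsilon,\delta)$ and $\|e_0\|\le2h$.

Suppose that $Q_k$ is known and that the method has selected $x_k$. Place $I_{k+1}$ at an end of $I_k$ farthest from $x_k^Tv^*$, and $J_{k+1}$ at an end of $J_k$ farthest from $x_k^Tz$. Each new interval is at most a quarter as long as the old one. Hence every $x^*\in Q_{k+1}$ satisfies
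\begin{equation}\label{eq:far}
\|e_k\|\ge a_k/4,\qquad\|P_Re_k\|\ge a_{k+1}/(4c).
\end{equation}
Choose $\hat x_k\in Q_{k+1}$ such that $\Phi'(x_k-\hat x_k)$ is invertible; this excludes at most $\nu$ values of $t$. Give the method the pair $\big(\Phi'(x_k-\hat x_k),\Phi(x_k-\hat x_k)\big)$. The method then selects $x_{k+1}$, and the construction continues.

Let $x^*$ be the common point of all the rectangles, and put $y_k=x^*-\hat x_k$. The pairs that we supplied are those of $f=\Phi(\cdot-x^*)$ with
\[
\Omega_k=\Phi'(e_k+y_k)-\Phi'(e_k),\qquad\omega_k=\Phi(e_k)-\Phi(e_k+y_k).
\]
Both $x^*$ and $\hat x_k$ lie in $Q_{k+1}$, so \eqref{eq:far} gives
\[
\|P_Ny_k\|\le a_{k+1}\le\min\{h_k,\,4c\|P_Re_k\|\},\qquad\|P_Ry_k\|\le ca_k^2\le16ch_k^2 .
\]
The explicit form of $\Phi$ now yields
\begin{gather*}
\|\Omega_k\|\le\|P_Ny_k\|\le4c\|P_Re_k\|,\qquad\|P_R\omega_k\|=\|P_Ry_k\|\le16ch_k^2,\\
\|P_N\omega_k\|\le\big(h_k+\tfrac12\|P_Ny_k\|\big)\|P_Ny_k\|\le6ch_k\|P_Re_k\| .
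\end{gather*}
Thus item 4 holds with constant $22c=L$. Finally, $4c^2\le1$, and for small $h$ we have $c^2h/2\ge(2h)^{\sqrt2}\ge\|e_0\|^{\sqrt2}$. By \eqref{eq:far},
\[
\|e_k\|\ge(c^2h/2)^{2^{k/2}}\ge\|e_0\|^{2^{(k+1)/2}}.\qedhere
\]
\end{proof}

The lower bound at step $k$ equals the upper bound in \eqref{eq:order} at step $k+3$. So $\sqrt2$ is the optimal worst-case R-order for this class of perturbations, already in the setting $\dim N=1$ of \cite{Da25} with $n=2$, and Algorithm \ref{alg:new} is optimal to within three iterations. This is a statement about perturbed data. It does not apply to methods that rely on exact values of $f$ and $f'$, such as that of \cite{Ke86}.

\subsection{Roots of Mixed Order}

Under Assumption \ref{as:main}, all degenerate equations vanish to the same order. We now allow several orders at once.

\begin{assumption}\label{as:mixed}
There are an integer $p\ge2$, orthogonal projections $P_1,\dots,P_p$ (some possibly zero) with mutually orthogonal ranges and $\sum_iP_i=I$, homogeneous polynomial maps $F_i=P_iF_i$ of degree $i$, and a unit vector $v^*$ with the following properties. Here $F=\sum_iF_i$.
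\begin{enumerate}
\item $f$ is $C^1$ near $x^*$, $f(x^*)=0$, and $P_if'(x)=F_i'(e)+\bO(\|e\|^i)$ for each $i$.
\item $F'(v^*)$ is invertible, and $F_i(v^*)=0$ for $i<p$.
\item On some domain $W(\varepsilon_0,\delta_0)$, $\|P_i\Omega_k\|\le Lh_k^i$ and $\|P_i\omega_k\|\le Lh_k^{i+1}$ for each $i$.
\end{enumerate}
\end{assumption}

Invertibility of $F'(v^*)$ is $p$-regularity along $v^*$ \cite{BPT}. For $p=2$, item 2 is 2-regularity along $v^*\in N$. Item 3 is more restrictive than the perturbation bounds of Assumption \ref{as:main}.

The error now has several slowly decaying components, so we combine more steps. For $\tau\ge0$, define weights $\alpha_j$ by
\begin{equation}\label{eq:poly}
\phi_\tau(t)=\big(1+p(1-\tau)(t-1)\big)\prod_{i=0}^{p-2}\frac{pt-i}{p-i}=\sum_{j=1}^p\alpha_jt^j .
\end{equation}
Then $\phi_\tau(1)=1$, $\phi_\tau(1-1/p)=\tau/p$, and $\phi_\tau(i/p)=0$ for $0\le i\le p-2$. The following cycle ends with an Anderson-type combination of depth $p-1$. Its weights are of Richardson type, and the Anderson coefficient is used only to identify $p$.

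\begin{algorithm}[H]
\caption{One cycle $x_k\mapsto x_{k+1}$ for roots of mixed order}\label{alg:mixed}
\begin{algorithmic}[1]
\State From $y_0=x_k$, take two plain steps to $y_1$ and $y_2$. Compute $\gamma$ from these steps by \eqref{eq:gamma}.
\State $p\gets1+{}$an integer nearest to $-\gamma$. If $p\le1$, return $x_{k+1}=y_2$.
\State $\hat s\gets\|(y_2-y_1)-(1-1/p)(y_1-y_0)\|/\|y_1-y_0\|+\|y_1-y_0\|^{1/2}$, \ $\tau\gets\hat s^{2/3}$
\State Take plain steps to $y_3,\dots,y_p$, and return $x_{k+1}=\sum_{j=1}^p\alpha_jy_j$ with the weights \eqref{eq:poly}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mixed}
Let Assumption \ref{as:mixed} hold. There are $\varepsilon,\delta>0$ such that, for every $x_0\in W(\varepsilon,\delta)$, each cycle of Algorithm \ref{alg:mixed} is well defined, identifies $p$ correctly, and uses $p$ pNM steps. Moreover,
\[
\|e_{k+1}\|/\|e_k\|\to0,\qquad\|e_k\|\le2^{-(4/3)^k}.
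\]
\end{theorem}

\begin{proof}
{\it The limiting Newton map.} Let $q=1-1/p$ and $G(e)=e-F'(e)^{-1}F(e)$. For $h>0$ and $S=\sum_ih^{1-i}P_i$, we have $SF'(hu)=F'(u)$ and $SF(hu)=hF(u)$. Hence $G$ is smooth and positively homogeneous of degree one on a cone around $v^*$. At a point with error $e=hu$ in a small domain $W$, items 1 and 3 give
\[
S(f'+\Omega)=F'(u)+\bO(h),\qquad S(f-\omega)=h\big(F(u)+\bO(h)\big).
\]
The pNM step is therefore well defined there, and
\begin{equation}\label{eq:G}
e+w=G(e)+\bO(h^2).
\end{equation}

Let $Z$ be the cone $\{a:\ F_i(a)=0\text{ for }i<p\}$. For $a\in Z$ near $v^*$, Euler's identity gives $F'(a)a=pF(a)$, so $G(a)=qa$. In general, $G'(e)z=F'(e)^{-1}F''(e)\big(z,F'(e)^{-1}F(e)\big)$. Using $F_i''(a)(z,a)=(i-1)F_i'(a)z$, we find
\begin{equation}\label{eq:T}
T:=G'(a)=F'(a)^{-1}\Big(\sum_{i=1}^p\frac{i-1}{p}P_i\Big)F'(a).
\end{equation}
By homogeneity, $G'(ta)=T$ for all $t>0$.

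{\it One cycle.} Write $e_k=hu$ with $u$ near $v^*$. Put
\[
\zeta=\|(I-P_p)F(u)\|,\qquad s=\zeta+\sqrt h,
\]
and suppose that $s$ is small. The map $F$ has a smooth local inverse near $F(v^*)=P_pF(v^*)$. Use it to define $a=F^{-1}(P_pF(u))$. Then $a\in Z$ and $\|u-a\|=\bO(\zeta)$. Expanding $F$ at $a$ gives
\[
u=a+z+\bO(\zeta^2),\qquad\text{where } z=F'(a)^{-1}(I-P_p)F(u).
\]
By \eqref{eq:T}, $z$ lies in the sum of the eigenspaces of $T$ for the eigenvalues $i/p$ with $0\le i\le p-2$. Since $F'(a)$ and its inverse are uniformly bounded, it follows that
\begin{equation}\label{eq:z}
\phi_\tau(T)z=0,\qquad\|(T-qI)(T-I)z\|\asymp\|z\|\asymp\zeta .
\end{equation}
Note that $\zeta^2+h\le s^2$. Using \eqref{eq:G} and expanding $G$ at $q^ja$, we obtain by induction on $j$ that
\begin{equation}\label{eq:y}
y_j-x^*=h\big(q^ja+T^jz+\bO(s^2)\big),\qquad0\le j\le p .
\end{equation}
In particular, the directions of these errors are within $\bO(s)$ of $u$, so \eqref{eq:G} applies at each $y_j$. From \eqref{eq:y},
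\[
y_1-y_0=h\big(-a/p+\bO(s)\big),\qquad(y_2-y_1)-q(y_1-y_0)=h\big((T-qI)(T-I)z+\bO(s^2)\big).
\]
By \eqref{eq:ratio}, $\gamma=-(p-1)+\bO(s)$, so $p$ is identified correctly. By \eqref{eq:z}, $\hat s\asymp s$, so $\tau\asymp s^{2/3}$. The weights are bounded and sum to one. Hence \eqref{eq:z} and \eqref{eq:y} give
\[
e_{k+1}=h\big(\phi_\tau(q)a+\phi_\tau(T)z+\bO(s^2)\big)=\frac{\tau h}{p}\big(a+\bO(s^{4/3})\big).
\]
Thus $h_{k+1}\asymp s^{2/3}h$ and $u_{k+1}=a/\|a\|+\bO(s^{4/3})$. As $a/\|a\|\in Z$, the new value of $\zeta$ is $\bO(s^{4/3})$. Also $\sqrt{h_{k+1}}=\bO(s^{1/3}\sqrt h)=\bO(s^{4/3})$. Writing $s_k$ for the value of $s$ at $x_k$, we have shown that, for some $C\ge1$,
\[
s_{k+1}\le Cs_k^{4/3},\qquad\|u_{k+1}-u_k\|\le Cs_k,\qquad h_{k+1}\le Cs_k^{2/3}h_k .
\]

{\it Induction.} We have $s_0=\bO(\delta+\sqrt\varepsilon)$, so we may assume $C^3s_0\le1/8$. As long as the estimates above apply, $s_{k+1}\le s_k/2$, and so $\|u_k-u_0\|\le2Cs_0$. For small $\varepsilon$ and $\delta$, they therefore apply to every cycle. Then $C^3s_{k+1}\le(C^3s_k)^{4/3}$ gives $s_k\le2^{-(4/3)^k}$. Both conclusions follow, since $h_k\le s_k^2$.
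\end{proof}

\subsection{Special Case: Levenberg-Marquardt}

The LM step solves $(f'(x_k)^Tf'(x_k)+\mu_kI)w=-f'(x_k)^Tf(x_k)$. Where $f'(x_k)$ is invertible, this is \eqref{eq:pnm} with $\Omega_k=\mu_kf'(x_k)^{-T}$ and $\omega_k=0$. An inexact Newton step has $\Omega_k=0$ and linear residual $\omega_k$.

\begin{corollary}
Fix $\bar\mu>0$. Under items 1--3 of Assumption \ref{as:main}, Theorem \ref{thm:main} applies to LM with $0\le\mu_k\le\bar\mu\|f(x_k)\|^{2d}$, and to inexact Newton with $\|\omega_k\|\le\bar\mu\|f(x_k)\|^{d+1}$. So does Theorem \ref{thm:linear} when $d=1$. Under items 1--2 of Assumption \ref{as:mixed}, Theorem \ref{thm:mixed} applies with the exponents $2p-1$ and $p+1$, respectively.
\end{corollary}

\begin{proof}
In the first case, $\|f(x_k)\|=\bO(h_k\sigma_k)$. Lemma \ref{lem:exp} for the unperturbed method gives $\|f'(x_k)^{-1}\|=\bO(h_k^{-d})$ on a starlike domain, which we take as $W_0$. Hence $\Omega_k=\bO(h_k^d\sigma_k)$ and $\omega_k=\bO(h_k^{d+1}\sigma_k)$, which implies item 4. In the second case, $\|f(x_k)\|=\bO(h_k)$, and the scaling that led to \eqref{eq:G} gives $\|f'(x_k)^{-1}\|=\bO(h_k^{1-p})$. Hence $\Omega_k=\bO(h_k^p)$ and $\omega_k=\bO(h_k^{p+1})$, which implies item 3.
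\end{proof}

In particular, LM with the choice $\mu_k=\bar\mu\|f(x_k)\|^2$ used in \cite{Da25}, combined with Algorithm \ref{alg:new}, has R-order $\sqrt2$ at every root of a smooth problem that is 2-regular along a null direction.

\section{Examples}\label{sec:ex}

The following two problems are outside the scope of \cite[Theorem 4.1]{Da25}. In both, $x^*=0$.

First let $f(x)=(x_1+x_2^2,\ x_2^2+x_1x_2,\ x_2x_3)$. The null space has dimension two, and the whole $x_3$-axis consists of roots. For $v^*=(0,1,0)$, the restriction of $H(v^*)$ to $N$ is $\operatorname{diag}(2,1)$, so Assumption \ref{as:main} holds with $d=1$ for Newton and LM. Newton's method converges with rate $1/2$, and Algorithm \ref{alg:old} with $r=0.9$ improves this to $(\sqrt3-1)/2$. Algorithm \ref{alg:new} gives $\|e_{2j+2}\|\sim\frac1{16}\|e_{2j}\|^2\log(1/\|e_{2j}\|)$.

Next let $f(x)=(x_1,\ x_2x_3,\ x_3^3)$. This map is not 2-regular in any direction, and Assumption \ref{as:main} fails for every $d$. Assumption \ref{as:mixed} holds with $p=3$ and $v^*=(0,0,1)$. For $x_3\ne0$, Newton's method is the linear map $\operatorname{diag}(0,\frac13,\frac23)$, which has two slow modes. The weights \eqref{eq:poly} tend to $(1,-\frac92,\frac92)$ as $\tau\to0$, and this combination annihilates both modes. Theorem \ref{thm:mixed} continues to apply if smooth terms of orders at least $2$, $3$, and $4$ are added to the respective equations.

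\section{Conclusion}

Anderson accelerated perturbed Newton methods converge locally at 2-regular roots whatever the dimension of the null space. With adaptive $\gamma$-safeguarding the convergence is linear, and the best available rate is $(\sqrt3-1)/2$. Rounding the Anderson coefficient raises this to R-order $\sqrt2$, which no deterministic method using the same perturbed data can exceed in the worst case. Superlinear convergence persists at roots of higher order and, with greater depth, at roots of mixed order. All of these results are local and assume exact arithmetic. We do not know whether the order $4/3$ per cycle in Theorem \ref{thm:mixed} is optimal, and the practical performance of the new safeguards remains to be tested.

\begin{thebibliography}{99}\small
\bibitem{An} D.~G. Anderson, {\it Iterative procedures for nonlinear integral equations}, J. ACM, 12 (1965), pp.~547--560.
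\bibitem{BPT} E. Bednarczuk, A. Prusi\'nska, and A. Tret'yakov, {\it $p$-regularity theory. Applications and developments}, arXiv:1811.04974.
\bibitem{Da25} M. Dallas, {\it Anderson acceleration for perturbed Newton methods}, arXiv:2508.12513.
\bibitem{DP} M. Dallas and S. Pollock, {\it Newton-Anderson at singular points}, arXiv:2207.12334.
\bibitem{DPR} M. Dallas, S. Pollock, and L.~G. Rebholz, {\it Analysis of an adaptive safeguarded Newton-Anderson algorithm of depth one with applications to fluid problems}, arXiv:2402.09295.
\bibitem{DKK} D.~W. Decker, H.~B. Keller, and C.~T. Kelley, {\it Convergence rates for Newton's method at singular points}, SIAM J. Numer. Anal., 20 (1983), pp.~296--314.
\bibitem{FIS} A. Fischer, A.~F. Izmailov, and M.~V. Solodov, {\it Accelerating convergence of the globalized Newton method to critical solutions of nonlinear equations}, Comput. Optim. Appl., 78 (2021), pp.~273--286.
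\bibitem{Gr80} A.~O. Griewank, {\it Analysis and Modification of Newton's Method at Singularities}, PhD thesis, Australian National University, 1980.
\bibitem{IKS} A.~F. Izmailov, A.~S. Kurennoy, and M.~V. Solodov, {\it Critical solutions of nonlinear equations: local attraction for Newton-type methods}, Math. Program., 167 (2018), pp.~355--379.
\bibitem{IU} A.~F. Izmailov and E.~I. Uskov, {\it Accelerating convergence of Newton-type methods to singular solutions of nonlinear equations}, Russian Universities Reports. Mathematics, 29 (2024), pp.~401--424.
\bibitem{KKZ} M. Karapetyants, V. Kolmogorov, and J. Zapata, {\it A superlinear arclength endgame for corank-one singular polynomial systems}, arXiv:2607.06329.
\bibitem{Ke86} C.~T. Kelley, {\it A Shamanski\u{\i}-like acceleration scheme for nonlinear equations at singular roots}, Math. Comp., 47 (1986), pp.~609--623.
\bibitem{KS} C.~T. Kelley and R. Suresh, {\it A new acceleration method for Newton's method at singular points}, SIAM J. Numer. Anal., 20 (1983), pp.~1001--1009.
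\bibitem{LVZ} A. Leykin, J. Verschelde, and A. Zhao, {\it Newton's method with deflation for isolated singularities of polynomial systems}, Theoret. Comput. Sci., 359 (2006), pp.~111--122.
\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin, {\it Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{OW} C. Oberlin and S.~J. Wright, {\it An accelerated Newton method for equations with semismooth Jacobians and nonlinear complementarity problems}, Math. Program., 117 (2009), pp.~355--386.
\bibitem{Po} S. Pollock, {\it Fast convergence to higher multiplicity zeros}, arXiv:1911.10647.
\end{thebibliography}

\end{document}
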